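# Perfect clustering of a symmetric block matrix under arbitrarily dependent errors: the noise-robust threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees of perfect clustering usually rest on eigenvector bounds in the two-to-infinity norm, and the sharp ones typically require independent entries or rows in the error matrix. We consider a centered symmetric block matrix with a fixed number of clusters and i.i.d. labels, observed with an additive error. The error is only assumed to be independent of the labels and to have spectral norm $O(\sqrt n)$. Its entries may have any joint distribution.

For every such distribution we find the threshold of perfect clustering, with its exact constant, up to the addition of an arbitrarily small amount of white Gaussian noise to the data. The threshold is determined by an $n\times n$ Fisher information matrix of the smoothed error. For Gaussian errors with any well-conditioned covariance, no added noise is needed. Under dependence, perfect clustering can be impossible even when every label can be recovered from the others. The optimal procedure starts from a spectral estimator, which we control by a two-to-infinity Davis–Kahan bound for dependent errors. It uses the signal parameters and an approximation of the error distribution, and it does not run in polynomial time.

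## I. Introduction

### A. Problem formulation and review of the results

Many clustering problems reduce to finding a block structure in a noisy symmetric matrix. Let $z:[n]\to[r]$ be a labeling and $Z\in\{0,1\}^{n\times r}$ its clustering matrix. One observes
$$\widehat Y=Y(z)+\mathcal E,\qquad Y(z)=\theta\, ZQZ^T, \tag{1}$$
where $Q$ is a symmetric $r\times r$ matrix, $\theta>0$ is the signal strength and $\mathcal E$ is a symmetric error. An estimator is *perfect* if it equals $z$ up to a permutation of $[r]$.

For two equally likely clusters, $Q(a,b)=\pm1$ and independent $N(0,\sigma^2)$ errors, the threshold of perfect clustering is $n\theta^2=2\sigma^2\log n$. The leading eigenvector attains it [4], [7]. The proof in [4] refines the Davis–Kahan theorem [2] to the two-to-infinity norm [3] by a leave-one-out argument, which relies on independence.

Pensky [1] studied what remains true for generic errors and derived sufficient conditions for perfect clustering. If $\|\mathcal E\|\asymp\|\mathcal E\|_{2,\infty}\asymp\sqrt n$ and no independence is assumed, those conditions require $n\theta^2\gg\sqrt n$ in model (1). This leaves open the condition that is both necessary and sufficient, and the feature of the error distribution that determines it.

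We answer both questions for i.i.d. labels that are independent of $\mathcal E$, a fixed centered matrix $Q$, and $\|\mathcal E\|=O(\sqrt n)$. Under these assumptions we obtain the following results.

1. A two-to-infinity Davis–Kahan bound holds with no independence inside $\mathcal E$ (Theorem 1). Hence spectral clustering is perfect once $n\theta^2\ge C\log n$.

2. Every error distribution has a Fisher information matrix $J$, defined after smoothing with white noise of arbitrarily small variance. The threshold solves
$$\sum_v\exp\{-n\theta^2\operatorname{tr}(v^TJv)/8\}=1,$$
where $v$ runs over changes of a few labels. Above it, perfect clustering is possible. Below it, every estimator fails once slightly more white noise is added to the data (Theorem 2). This is the main result.

3. The error distribution need not be known exactly. It suffices to know a list of $e^{o(n)}$ distributions, one of which approximates it (Theorem 3).

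4. For Gaussian errors with any well-conditioned covariance, the threshold is exact for $\widehat Y$ itself (Proposition 2). An example shows that it can lie strictly between the single-node threshold and the threshold of spectral clustering.

Section II contains the eigenvector bound and Section III the clustering results. Section IV discusses earlier work, and Section V gives the proofs.

### B. Notations

We write $\|A\|$, $\|A\|_F$, $\|A\|_\infty$ and $\|A\|_{2,\infty}$ for the spectral norm, the Frobenius norm, the largest absolute entry and the largest row norm. The pseudoinverse is $A^+$. For $n\times k$ matrices put $\langle u,v\rangle=\operatorname{tr}(u^Tv)$, $J[u,v]=\langle u,Jv\rangle$ and $J[v]=J[v,v]$. The *support* of $v$ is the set of its nonzero rows, and $s(v)$ is its size.

Symmetric $n\times n$ matrices carry the inner product $(A,A')=\frac12\operatorname{tr}(AA')$, with norm $|A|$. Let $B_t$ be a standard Brownian motion in this space, independent of everything else. Its off-diagonal entries have variance $t$. Put
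$$\mathcal E_t=\mathcal E+B_t,\qquad \widehat Y_t=\widehat Y+B_t.$$

The average over $t$ in an interval $\mathcal I$ is denoted by $\operatorname{Av}_{\mathcal I}$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one.

## II. A Davis–Kahan theorem in the two-to-infinity norm: dependent errors

**Assumption A1.** One has $Y=X\Lambda X^T$, where $\Lambda$ is a nonrandom, symmetric, invertible $k\times k$ matrix and $k=o(n)$. The rows of $X$ are independent and uniformly sub-Gaussian, with mean zero and covariance $I_k$. The symmetric matrix $\mathcal E=\widehat Y-Y$ is independent of $X$.

Let $U$ and $\widehat U$ contain the eigenvectors of $Y$ and $\widehat Y$ for the $k$ eigenvalues of largest magnitude. Let $W_U$ be the orthogonal polar factor of $U^T\widehat U$, and let $\lambda_k$ be the $k$-th singular value of $Y$. Put
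$$\Delta_0=\frac{\|\mathcal E\|}{\lambda_k},\quad \Delta_{2,\infty}=\frac{\|\mathcal E\|_{2,\infty}}{\lambda_k},\quad \epsilon_U=\|U\|_{2,\infty},\quad \omega=\sqrt{\frac{k+\log n}{n}}.$$

**Theorem 1.** *Let Assumption A1 hold, let $\tau>0$, and let $n$ be large. With probability at least $1-n^{-\tau}$, the inequality $\Delta_0\le1/4$ implies*
$$\|\widehat U-(U+\mathcal EY^+U)W_U\|_{2,\infty}\le C_\tau\Delta_0(\epsilon_U+\omega\Delta_{2,\infty}), \tag{2}$$
$$\|\widehat U-UW_U\|_{2,\infty}\le C_\tau(\Delta_0\epsilon_U+\omega\Delta_{2,\infty}). \tag{3}$$

The deterministic bound [1, Theorem 2] contains the term $\Delta_0\Delta_{2,\infty}$. In (3), randomness of the signal removes that term, whatever the structure of $\mathcal E$.

## III. The threshold of perfect clustering

**Assumption A2.** In model (1), the labels $z(i)$ are i.i.d. with a fixed positive distribution $\pi$ on $[r]$, $r\ge2$. The matrix $Q$ is fixed, has rank $k=r-1$, and satisfies $Q\pi=0$. The error is independent of $z$, and $\|\mathcal E\|\le C_0\sqrt n$ with high probability.

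The condition $Q\pi=0$ says that expected row sums do not distinguish the clusters. The distribution of $\mathcal E$ may depend on $n$ in any way. We treat $\theta$ and $Q$ as known.

Diagonalizing $\operatorname{diag}(\pi)^{1/2}Q\operatorname{diag}(\pi)^{1/2}$ gives an invertible diagonal matrix $\Lambda$ and distinct row vectors $\mu_a\in\mathbb R^k$ with
$$Q(a,b)=\mu_a\Lambda\mu_b^T,\qquad \sum_a\pi_a\mu_a=0,\qquad \sum_a\pi_a\mu_a^T\mu_a=I_k.$$
Let $X=X(z)$ have rows $\mu_{z(i)}$. Then $Y(z)=\theta X\Lambda X^T$ and Assumption A1 holds. Put $d=\min_{a\ne b}\|(\mu_a-\mu_b)\Lambda\|$.

### A. Spectral clustering

**Algorithm 1.**

1. Partition the rows of $\widehat U$ into $r$ groups by constant-factor approximate k-means. Name the groups so that the resulting labeling $z_0$ minimizes $\|\widehat Y-Y(z_0)\|$.
2. Give node $i$ the label $a$ for which $\mu_a\Lambda$ is closest to row $i$ of $\widehat U\widehat U^TX(z_0)\Lambda$.

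**Proposition 1.** *Let Assumption A2 hold, let $n\theta^2\ge c\log n$, and fix $\varepsilon>0$. The following conclusions hold with high probability.*

*(a) Algorithm 1 makes at most $n^{1-c'}$ errors, for some $c'>0$. It is perfect if $n\theta^2\ge C_1\log n$ for a large constant $C_1$.*

*(b) Suppose that, with high probability, $\|\mathcal E\|_\infty\le\log n$ and all rows of $\mathcal E$ have norm $(\sigma+o(1))\sqrt n$. Then Algorithm 1 is perfect if $n\theta^2d^2\ge(8+\varepsilon)\sigma^2\log n$, and is not perfect if $n\theta^2d^2\le(8-\varepsilon)\sigma^2\log n$.*

Thus spectral clustering responds only to the row norms of the error. An optimal method can also exploit its dependence.

### B. Necessary and sufficient conditions

Let $p_t$ be the density of $\mathcal E_t$, which exists for every $t>0$. Define the score matrix
$$\psi_t=-\nabla\log p_t,\qquad \Psi_t=\psi_t(\mathcal E_t)=t^{-1}\mathbb E[B_t\mid\mathcal E_t].$$
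Fix an interval $\mathcal I=[t_1,t_2]$ with $0<t_1<t_2$. It may be arbitrarily short and arbitrarily close to zero. The *Fisher information matrix* is
$$J=n^{-1}\,\mathbb E\big[\operatorname{Av}_{\mathcal I}\Psi_t^2\ \big|\ \mathcal E\big]. \tag{4}$$

A *pattern* is a nonzero $n\times k$ matrix with all rows in the finite set $\{(\mu_a-\mu_b)\Lambda: a,b\in[r]\}$. It records the difference between two labelings. Define
$$\theta_{\mathcal I}=\inf\Big\{\theta>0:\ \sum_{\text{patterns }v:\ s(v)\le\log n}e^{-n\theta^2J[v]/8}\le1\Big\}. \tag{5}$$
This is a function of $\mathcal E$. It has to be random in general, since $\mathcal E$ may, for instance, have a random scale. We shall see that $n\theta_{\mathcal I}^2\asymp\log n$ with high probability.

**Algorithm 2.** The input is $\widehat Y_{t_1}$, which can be simulated from $\widehat Y$.

1. Apply Algorithm 1 to $\widehat Y_{t_1}$. Call a labeling a *candidate* if it differs from the result at no more than $n/(2\log^2n)$ nodes.
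2. Generate $\widehat Y_t$, $t\in\mathcal I$, by adding Brownian increments. For candidates $z',z''$, compute
$$T(z',z'')=\operatorname{Av}_{\mathcal I}\Big(\psi_t\big(\widehat Y_t-\tfrac12[Y(z')+Y(z'')]\big),\ Y(z')-Y(z'')\Big).$$
3. Return the candidate $z'$ with $T(z',z'')>0$ for all other candidates $z''$. If there is none, return any candidate.

**Theorem 2.** *Let Assumption A2 hold and $n\theta^2=O(\log n)$. Fix $0<t_1<t_2<t_3$ and $\varepsilon\in(0,1)$.*

*(a) The output $\hat z$ of Algorithm 2 satisfies*
$$\mathbb P\{\hat z\text{ is not perfect},\ \theta\ge(1+\varepsilon)\theta_{\mathcal I}\}\to0.$$

*(b) Every estimator $\hat z$ based on $\widehat Y_{t_3}$ satisfies*
$$\mathbb P\{\hat z\text{ is perfect},\ \theta\le(1-\varepsilon)\theta_{\mathcal I}\}\to0.$$

Larger values of $\theta$ are covered by Proposition 1(a). The theorem imposes no mixing, stationarity or smoothness condition on $\mathcal E$.

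**Remark 1 (the added noise).** Part (b) cannot hold for $\widehat Y$ itself in this generality. If $\mathcal E$ has integer entries, then $Y(z)$ can be read from the fractional parts of $\widehat Y$, however small $\theta$ is.

Theorem 2 identifies the threshold for methods that tolerate some white noise. Suppose that $n\theta_{\mathcal I}^2/\log n$ tends in probability to a constant $g_{\mathcal I}$ for each $\mathcal I$, and that $n\theta^2/\log n\to g$. If $g>\inf_{\mathcal I}g_{\mathcal I}$, perfect clustering from $\widehat Y_t$ is possible for some $t>0$. If $g<\inf_{\mathcal I}g_{\mathcal I}$, it is impossible for every $t>0$.

### C. Unknown error distribution

Say that a distribution $\widetilde P$ *covers* $\mathcal E$ if there are numbers $\delta_n\to0$ and a function $\mathcal E'$ of $\mathcal E$ such that
$$\|\mathcal E-\mathcal E'\|_F^2\le\delta_nn,\qquad \operatorname{Law}(\mathcal E')\le e^{\delta_nn}\widetilde P.$$

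**Theorem 3.** *Under the conditions of Theorem 2, suppose that $\widetilde P$ covers $\mathcal E$. Then part (a) remains true when Algorithm 2 uses the scores of $\widetilde P$. The threshold is still the one defined by the true distribution.*

The uniform mixture of $e^{o(n)}$ distributions covers each of them. A single $\widetilde P$ also covers all orthogonally invariant errors with $\|\mathcal E\|\le C_0\sqrt n$. Indeed, rounding the eigenvalues to multiples of $n^{-1/6}$ gives $\|\mathcal E-\mathcal E'\|_F^2\le n^{2/3}$ and leaves $\exp\{O(n^{2/3}\log n)\}$ possible spectra.

### D. Didactic examples

**Proposition 2.** *Let Assumption A2 hold, with $\mathcal E$ centered Gaussian. Suppose that its covariance operator $\Sigma$ on symmetric matrices has eigenvalues in $[c,C]$. Define $\theta_0$ by (5) with $J$ replaced by $J_0=n^{-1}\mathbb E(\Sigma^{-1}\mathcal E)^2$, and fix $\varepsilon>0$. If $\theta\ge(1+\varepsilon)\theta_0$, some estimator based on $\widehat Y$ is perfect with high probability. If $\theta\le(1-\varepsilon)\theta_0$, every such estimator fails with high probability.*

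For example, take two equally likely clusters with $Q(a,b)=\pm1$, and let $\mathcal E$ be distributed as $R^{1/2}B_1R^{1/2}$. Here $R$ is block diagonal, with $2\times2$ correlation blocks having off-diagonal entry $\rho\in[0,1)$. Then $J_0=(1-\rho^2)^{-1}R^{-1}+O(1/n)$ in spectral norm.

Changing one label gives $J_0[v]\sim4/(1-\rho^2)^2$. Changing two equal labels in one block gives $J_0[v]\sim8(1-\rho)/(1-\rho^2)^2$. Contributions of different blocks add, so
$$n\theta_0^2\sim\frac{2(1-\rho^2)^2}{\min\{1,\,2(1-\rho)\}}\,\log n.$$
For $\rho>1/2$ the obstruction is a pair of nodes. At $\rho=0.8$ the three thresholds are as follows.

| Task | Critical value of $n\theta^2/\log n$ |
|---|---|
| Recover each label, given all the others | $0.2592$ |
| Perfect clustering by any method | $0.648$ |
| Perfect clustering by Algorithm 1 | $2$ |

The second example is not Gaussian, and its dependence is global.

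**Proposition 3.** *Let Assumption A2 hold with $\mathcal E=\sqrt n\,OD_nO^T$, where $O$ is Haar orthogonal and $D_n$ is nonrandom and diagonal. Suppose that the spectral distribution of $D_n$ tends to $\nu$. Let $f_t$ be the density of the free convolution $\nu_t$ of $\nu$ with the semicircle law of variance $t$. Then, in probability,*
$$\frac{n\theta_{\mathcal I}^2}{\log n}\to\frac{8}{d^2\operatorname{Av}_{\mathcal I}\varphi(t)},\qquad \varphi(t)=\frac{4\pi^2}{3}\int f_t^3(x)\,dx.$$

Here $\varphi(t)$ is Voiculescu's free Fisher information [29]. By Theorem 3, this threshold is attained without knowing $\nu$.

## IV. Comparison with the existing results

Sharp two-to-infinity bounds are usually proved under independence of entries or rows [4]–[6]. The generic bounds of [1], [3] avoid independence but keep a second-order term or an $\ell_1$ row norm. Theorem 1 uses the Neumann series of [11], [12], with randomness of the signal controlling the powers of $\mathcal E$. In model (1), it lowers the requirement $n\theta^2\gg\sqrt n$ of [1] to $n\theta^2\ge C\log n$. Theorem 2 then supplies the constant and the converse.

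The sharp thresholds for block models and Gaussian mixtures [7]–[9] reduce to testing one node given the others. The closest work on dependent errors that we know is that of Li and Yang [10]. They analyze maximum likelihood under Gaussian noise with a general, possibly singular, covariance, and they allow fixed labels. Their sharp criterion assumes a margin condition for single-node changes. Theorem 2 needs neither Gaussianity nor such a condition, and Section III-D shows that the reduction to one node can fail. The patterns in (5) resemble the error events for channels with intersymbol interference [19].

Fisher information is known to govern low-rank estimation at constant signal-to-noise ratio under independent noise [13], [14]. Rotationally invariant noise is studied in [15]–[17]. To our knowledge, no earlier result gives a threshold of perfect clustering for an arbitrary joint distribution of the errors.

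Several of our tools come from elsewhere. Smoothing a distribution before using its Fisher information appears in location estimation [18], and estimation by pairwise tests goes back to Le Cam and Birgé [20]. Lemma 2 uses the innovation process of filtering theory [21], as does stochastic localization [22]. Lemma 4 counts by small fingerprints, in the manner of [24]. Lemma 1 uses a smooth maximum, as in [25].

Our setting is narrower than that of [1] in other respects. It excludes errors that depend on the labels, such as those of Bernoulli block models. It also excludes non-symmetric data and, in Section III, a growing number of clusters. We do not know whether the threshold can always be reached in polynomial time, given access to the scores.

## V. Proofs of the main statements of the paper

### A. Proofs of statements in Section II

**Proof of Theorem 1.** Condition on $\mathcal E$. With probability at least $1-e^{-cn}$, one has $X^TX\succeq nI_k/2$ [27, Theorem 4.6.1]. Each row of $\mathcal E^lX$ is a centered sub-Gaussian vector with parameter at most $C\|\mathcal E\|_{2,\infty}\|\mathcal E\|^{l-1}$. Up to a rotation, $U=X(X^TX)^{-1/2}$. A union bound over the rows and over $l$ therefore gives, with probability at least $1-n^{-\tau}$,
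$$\|\mathcal E^lU\|_{2,\infty}\le C_\tau\,\omega\sqrt l\,\|\mathcal E\|_{2,\infty}\|\mathcal E\|^{l-1}\quad\text{for all }l\ge1. \tag{P.1}$$

Let $D=U^TYU$, $\widehat D=\widehat U^T\widehat Y\widehat U$ and $A=DU^T\widehat U\widehat D^{-1}$. Weyl's inequality gives $\|\widehat D^{-1}\|\le4/(3\lambda_k)$. The eigenvector equation reads $\widehat U=UA+\mathcal E\widehat U\widehat D^{-1}$, so
$$\widehat U=\sum_{l\ge0}\mathcal E^lUA\widehat D^{-l},\qquad \|\widehat U-UA\|\le4\Delta_0/3.$$
The second relation implies $\|A-U^T\widehat U\|+\|A-W_U\|\le C\Delta_0$. Consequently,
$$A\widehat D^{-1}-D^{-1}W_U=(A-U^T\widehat U)\widehat D^{-1}+D^{-1}(A-W_U)$$
has norm at most $C\Delta_0/\lambda_k$. Use these estimates for the terms $l=0,1$, and sum the others by (P.1). This proves (2). Then (P.1) with $l=1$ gives (3). ∎

### B. Auxiliary lemmas

From now on Assumption A2 holds. Let $\mathcal V$ be the set of patterns with $s(v)\le n/\log^2n$. It has $e^{o(n)}$ elements, and $\|v\|_F^2\asymp s(v)$.

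An event is *overwhelming* if its probability is at least $1-e^{-cn}$ for large $n$, uniformly in the matrix $v$ involved. We write $\xi\approx\xi'$ if $\{|\xi-\xi'|\le\delta n\}$ is overwhelming for each fixed $\delta>0$. Facts (F1)–(F3) are stated in Section V-D.

**Lemma 1.** *Let $A$ be nonrandom and symmetric, with $\|A\|\le C\sqrt n$ and $\|A\|_\infty\le\log n$. Consider $N\ge n^c$ patterns with disjoint supports of bounded size, and suppose that $\|Av\|_F=\varsigma+o(\sqrt n)$ uniformly over them. Prescribe labels on each support, and call $v$ active if $z$ agrees with those labels. With high probability, at least $N^{1-o(1)}$ patterns are active and*
$$\max_{v\text{ active}}\langle Av,X\rangle\ge\varsigma\sqrt{2\log N}-o(\sqrt{n\log n}).$$

*Proof.* Keep only $\lfloor N/\log^3n\rfloor$ patterns, and let $S$ be the union of their supports. Let $a_v$ be $Av$ with the rows in $S$ set to zero. Then $\|Av-a_v\|_F^2=O(n/\log n)$. By Hoeffding's inequality, $\langle Av-a_v,X\rangle=O(\sqrt n)$ for all $v$ with high probability.

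Since the supports are disjoint,
$$\sum_{v'}\langle a_v,a_{v'}\rangle^2=\sum_{v'}\langle Aa_v,v'\rangle^2\le Cn^2.$$
A greedy choice thus leaves $N^{1-o(1)}$ patterns with $|\langle a_v,a_{v'}\rangle|\le n/\log n$ for $v\ne v'$. With high probability, a constant fraction of them are active. Condition on the labels in $S$, and take maxima over these active patterns.

If the remaining rows of $X$ were standard Gaussian, the Sudakov–Fernique inequality would give
$$\mathbb E\max_v\langle a_v,X\rangle\ge\varsigma\sqrt{2\log N}-o(\sqrt{n\log n}).$$
The function $\log\sum_v\exp(n^{-1/2}\langle a_v,X\rangle\log n)$ has third derivatives $O(n^{-3/2}\log^6n)$ in each row. Replacing the rows by Gaussian ones, one at a time, therefore changes its mean by $o(1)$. After multiplication by $\sqrt n/\log n$, this function is within $O(\sqrt n)$ of the maximum. So the same lower bound holds for the actual $X$. The maximum has variance $O(n)$ by the Efron–Stein inequality, which completes the proof. ∎

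Put
$$H=B_{t_1}/t_1,\qquad \Phi=\operatorname{Av}_{\mathcal I}\Psi_t,\qquad q(v)=\operatorname{Av}_{\mathcal I}\|\Psi_tv\|_F^2,$$
and let $\mathcal F_t=\sigma(\mathcal E_s:s\ge t)$. For $t\ge t_1$, the centered Gaussian matrix $H-B_t/t$ is independent of $\mathcal F_t$. Hence $\Psi_t=\mathbb E[H\mid\mathcal F_t]$.

Let $\|A\|_{\rm sub}$ be the largest spectral norm of a principal submatrix of order at most $n/\sqrt{\log n}$. Standard Gaussian bounds give $\mathbb E\|H\|\le C\sqrt n$ and $\mathbb E\|H\|_{\rm sub}=o(\sqrt n)$. Apply Gaussian concentration and Doob's inequality to the exponentials of these norms. For each $\delta>0$, the event
$$\|H\|+\sup_{t\ge t_1}\|\Psi_t\|\le C\sqrt n,\qquad \|H\|_{\rm sub}+\sup_{t\ge t_1}\|\Psi_t\|_{\rm sub}\le\delta\sqrt n \tag{P.2}$$
is then overwhelming. Also, $\mathbb E\sup_{t\ge t_1}\|\Psi_t\|^p\le C_pn^{p/2}$.

The next lemma says that, after averaging in $t$, the orthogonality property of conditional expectation holds for individual realizations. Like (P.2), it holds for every distribution of $\mathcal E$.

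**Lemma 2.** *Let $v$ be nonrandom with $\|v\|_F=1$, and let $\mathcal I'\subset\mathcal I$ be a fixed interval. Let $u_t$ be a continuous $n\times k$ process such that $u_t$ is $\mathcal F_t$-measurable. For every constant $M$,*
$$\mathbf 1\Big\{\sup_{\mathcal I'}\|u_t\|_F\le M\sqrt n\Big\}\operatorname{Av}_{\mathcal I'}\langle u_t,(\Psi_t-H)v\rangle\approx0.$$

*Proof.* Projecting $u_t$ onto a ball, we may assume that $\|u_t\|_F\le M\sqrt n$ always. Given $\mathcal F_t$, the variable $\langle u_t,(B_t/t-H)v\rangle$ is centered Gaussian with variance $O(n)$. By Jensen's inequality, its average is sub-Gaussian with variance parameter $O(n)$. It remains to treat $\Psi_t-B_t/t$.

The process $W_s=sB_{1/s}$ is a Brownian motion, and $y_s=s\mathcal E+W_s$ generates the increasing filtration $\mathcal F_{1/s}$. Let $m_s=\mathcal E_{1/s}-\Psi_{1/s}/s$. Then $\mathcal E-m_s=(\Psi_{1/s}-W_s)/s$ has conditional mean zero given $\mathcal F_{1/s}$. Therefore
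$$d\widetilde W_s=dy_s-m_s\,ds=dW_s+(\mathcal E-m_s)\,ds$$
defines a martingale in this filtration. By Lévy's theorem, it is a Brownian motion. The substitution $t=1/s$ gives
$$\int_{\mathcal I'}\langle u_t,(\Psi_t-B_t/t)v\rangle\,dt=\int_{1/s\in\mathcal I'}s^{-1}\langle u_{1/s},(d\widetilde W_s-dW_s)v\rangle.$$
The integral against $\widetilde W$ is a martingale for $\mathcal F_{1/s}$. The integral against $W$ is a martingale for the filtration generated by $\mathcal E$ and $W$. Both have quadratic variation $O(n)$, so both are $\approx0$. ∎

**Lemma 3.** *Fix $\delta>0$. There is an event $\Omega$, determined by $\mathcal E$ and of probability tending to one, on which*
$$\|J\|\le C,\qquad J[v]\ge c\,s(v)\quad(v\in\mathcal V). \tag{P.3}$$
*Here $c,C$ do not depend on $\delta$. Conditionally on any $\mathcal E\in\Omega$, the following event $\mathcal G$ is overwhelming: (P.2) holds and, for all $v\in\mathcal V$,*
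$$|q(v)-nJ[v]|\le\delta n\,s(v), \tag{P.4}$$
$$\|(H-\Phi)v\|_F^2\le n\|v\|_F^2/t_1-nJ[v]+\delta n\,s(v). \tag{P.5}$$

*Proof.* Normalize $v$ so that $\|v\|_F=1$. We apply Lemma 2 three times.

First, $u_t=\Psi_tv$ gives $q(v)\approx\langle\Phi v,Hv\rangle$. Also $\|\Phi v\|_F^2\le q(v)$ and $\|Hv\|_F^2\approx n/t_1$. Expanding the square shows that
$$\|(H-\Phi)v\|_F^2\le n/t_1-q(v)+\delta n \tag{P.6}$$
is overwhelming.

Second, take $u_t\equiv\mathcal E_{t_2}v$. On $\{\|\mathcal E\|\le C_0\sqrt n\}$, Lemma 2 and Gaussian concentration give $\langle u_t,\Phi v\rangle\approx\langle u_t,Hv\rangle\approx n$. On this event, apart from an exponentially small probability, the Cauchy–Schwarz inequality yields
$$q(v)\ge\|\Phi v\|_F^2\ge cn. \tag{P.7}$$

Third, divide $\mathcal I$ into $m$ consecutive intervals $\mathcal I_j$ of length $h$, and put $q_j=\operatorname{Av}_{\mathcal I_j}\|\Psi_tv\|_F^2$. Lemma 2 on $\mathcal I_j$ and on $\mathcal I_{j+2}$ gives
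$$\operatorname{Av}_{\mathcal I_j}\langle\Psi_{t+2h}v,\Psi_tv\rangle\approx\operatorname{Av}_{\mathcal I_j}\langle\Psi_{t+2h}v,Hv\rangle\approx q_{j+2}.$$
The left side is at most $(q_j+q_{j+2})/2$. So the event
$$q_{j+2}\le q_j+\delta n \tag{P.8}$$
is overwhelming.

Let $\Omega$ be the event that $\|\mathcal E\|\le C_0\sqrt n$, that $\mathbb E[\sup_t\|\Psi_t\|^4\mid\mathcal E]\le n^3$, and that (P.2) and (P.6)–(P.8) hold for all normalized $v\in\mathcal V$ with overwhelming conditional probability. A union bound and Markov's inequality give $\mathbb P(\Omega)\to1$. On $\Omega$, (P.2) and the moment bound imply $\|J\|\le C$.

Condition on $\mathcal E\in\Omega$, and let $\bar q_j\le Cn$ be a median of $q_j$. The events $\{q_j<\bar q_{j+2}-\delta n\}$ and $\{q_{j+2}\ge\bar q_{j+2}\}$ concern separated time intervals. By (P.8), their intersection has exponentially small probability. The second event has probability at least $1/2$, so (F1) shows that the first has exponentially small probability. The same argument applies to $\{q_{j+2}>\bar q_j+\delta n\}$.

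Averaging over $j$, the event
$$\Big|q(v)-m^{-1}\sum_j\bar q_j\Big|\le(\delta+C/m)n$$
is conditionally overwhelming. By the moment bound, the conditional mean $nJ[v]$ of $q(v)$ obeys the same estimate up to $o(1)$. Take $m$ large and rescale $\delta$ to get (P.4). Then (P.6) and (P.7) give (P.5) and (P.3). ∎

Write $L=n\theta^2/8$ and $L_{\mathcal I}=n\theta_{\mathcal I}^2/8$. There are at least $n$ patterns with $s(v)=1$ and at most $(Cn)^s$ with $s(v)=s$. Hence, on $\Omega$, one has $L_{\mathcal I}\asymp\log n$, and the sum in (5) equals one at $\theta_{\mathcal I}$.

The next lemma shows that this sum is controlled by connected patterns of bounded size. This is what makes the two parts of Theorem 2 meet.

**Lemma 4.** *Let $J\succeq0$ satisfy (P.3), let $L\ge c\log n$, and fix $\varepsilon\in(0,1)$. There are positive constants $K,\kappa,c'$ with the following property. Join nodes $i\ne j$ if $|J(i,j)|>\kappa$. Call a pattern elementary if its support is connected and has at most $K$ nodes. Then, for large $n$,*
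$$\sum_{v\text{ elementary}}e^{-LJ[v]}\le1\quad\Longrightarrow\quad\sum_{v\in\mathcal V}e^{-(1+\varepsilon)LJ[v]}\le n^{-c'}.$$

*Proof.* The rows of $J$ have norm at most $C$, so the graph has degrees at most $C^2/\kappa^2$. Let $J^\circ$ be obtained from $J$ by setting all entries of magnitude above $\kappa$ to zero. Then $\|J^\circ\|\le C+C^2/\kappa$. Put $\delta=\varepsilon/8$, and choose $K\ge3$ so that $3K^{-1}\log n\le\varepsilon cL/4$. We take $\kappa$ small in terms of $K$.

*Decomposition.* Fix $v\in\mathcal V$ with $s(v)=s$, and split it into its restrictions to the connected components of its support. Consider all sums $u$ of components that include every component with more than $K$ nodes. Choose one that minimizes
$$f(u)=J[u]-(1-\delta)\sum_{w\text{ component of }u}J[w].$$
Since $f(u)\le f(v)$ and $J[u]\ge0$,
$$J[v]\ge(1-\delta)\sum_{w\text{ component of }v-u}J[w]. \tag{P.9}$$

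If $w$ is an elementary component of $u$, then $f(u)\le f(u-w)$. That is, $2J[w,u-w]\le-\delta J[w]$. Moreover,
$$J[w,u-w]=J^\circ[w,u]-J^\circ[w],\qquad |J^\circ[w]|\le C\kappa Ks(w).$$
For small $\kappa$, the support of $w$ therefore contains a node $i$ with
$$\|(J^\circ u)(i,:)\|\ge\beta, \tag{P.10}$$
where $\beta>0$ depends on neither $K$ nor $\kappa$.

*Counting the possible $u$.* Include each node of the support of $u$ in a set $S_1$ independently with probability $1/K$. Let $u_1$ be the restriction of $u$ to $S_1$, and define
$$\mathcal C=\Big\{i:\ \sum_{j\in S_1}J^\circ(i,j)^2\ge\kappa\ \text{ or }\ \|(J^\circ u_1)(i,:)\|\ge\frac{\beta}{2K}\Big\}.$$
This set is determined by $u_1$ and has at most $Ms$ nodes. Here and below, $M$ denotes constants that depend on $K$ and $\kappa$.

Let $i$ satisfy (P.10), and let $\sigma_i^2$ be the sum of $J^\circ(i,j)^2$ over the support of $u$. We apply Chebyshev's inequality in two cases.

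- If $\sigma_i^2\ge2K\kappa$, the first sum defining $\mathcal C$ has mean $\sigma_i^2/K$ and variance at most $\kappa^2\sigma_i^2/K$. So $\mathbb P(i\notin\mathcal C)\le2\kappa$.
- Otherwise, $(J^\circ u_1)(i,:)$ has a mean of norm at least $\beta/K$ and total variance at most $C\kappa$. So $\mathbb P(i\notin\mathcal C)\le C\kappa K^2/\beta^2$.

Both bounds are at most $1/K$ for small $\kappa$. Let $S_2$ contain one node from each component of $u$ that misses $\mathcal C$. At most $s/K$ components are not elementary, so $\mathbb E(|S_1|+|S_2|)\le3s/K$. Fix an outcome with $|S_1|+|S_2|\le3s/K$.

There are at most $M^sn^{3s/K}$ such pairs $(u_1,S_2)$. Given the pair, every component of $u$ meets the known set $\mathcal C\cup S_2$. To specify $u$, choose its nodes in this set, explore its components in the bounded-degree graph, and choose its row values. This leaves at most $M^s$ choices. Thus there are at most $M^sn^{3s/K}$ possible matrices $u$.

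*Summation.* Since $(1+\varepsilon/2)(1-\delta)\ge1$, relations (P.3) and (P.9) give
$$e^{-(1+\varepsilon)LJ[v]}\le e^{-\varepsilon cLs/2}\prod_{w\text{ component of }v-u}e^{-LJ[w]}.$$
The sum of these products over all collections of elementary patterns is at most $\prod_w(1+e^{-LJ[w]})\le e$. The total is therefore at most $e\sum_{s\ge1}(Me^{-\varepsilon cL/4})^s\le n^{-c'}$. ∎

### C. Proofs of statements in Section III

**Proof of Proposition 1.** With high probability, $X^TX/n\to I_k$, $\Delta_0=o(1)$ and $\epsilon_U+\omega\Delta_{2,\infty}=O(n^{-1/2})$. Also $\|\widehat U-UW_U\|_F=o(1)$, while distinct rows of $U$ are at least $c/\sqrt n$ apart. Approximate k-means thus misplaces $o(n)$ nodes [26, Lemma 5.3].

If a permutation $\phi$ does not preserve $Q$, then $\|Y(\phi\circ z)-Y(z)\|\ge c\theta n\gg\|\mathcal E\|$. So $z_0$ agrees with $\phi\circ z$ outside $o(n)$ nodes, for some $\phi$ that preserves $Q$. Such a $\phi$ preserves $\pi$, which spans the kernel of $Q$. It acts on the $\mu_a$ by an orthogonal matrix that commutes with $\Lambda$. We may therefore take $\phi$ to be the identity.

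Now $W_U\widehat U^TX(z_0)=U^TX+o(\sqrt n)$ and $Y^+X\Lambda=\theta^{-1}X(X^TX)^{-1}$. Hence (2) yields
$$\big\|\widehat U\widehat U^TX(z_0)\Lambda-X\Lambda-\mathcal EX/(\theta n)\big\|_{2,\infty}=o(1). \tag{P.11}$$
An error at node $i$ forces one of finitely many unit projections of $(\mathcal EX)(i,:)$ to exceed $\theta n(d/2-o(1))$. By Hoeffding's inequality, this has probability at most $Ce^{-cn\theta^2}$, which proves (a).

Under the conditions of (b), Bernstein's inequality bounds this probability by $n^{-1-c}$ above the stated threshold. Below the threshold, take $a,b$ that attain $d$. Apply Lemma 1 with $A=\mathcal E$ to the $n$ one-row patterns with row $(\mu_b-\mu_a)\Lambda$ and prescribed label $a$. By (P.11), some node with label $a$ is strictly closer to $\mu_b\Lambda$ than to $\mu_a\Lambda$. ∎

Both parts of Theorem 2 compare labelings as follows. Fix a set $S$ of $s$ nodes and two labelings $\zeta,\zeta'$ of $S$ that differ at every node. Let $v$ have rows $(\mu_{\zeta(i)}-\mu_{\zeta'(i)})\Lambda$ on $S$ and zero rows elsewhere. Condition on $z|_S=\zeta$, and let $z'$ result from replacing $\zeta$ by $\zeta'$. Let $x$ be $X$ with its rows in $S$ set to zero. Then
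$$\Gamma:=Y(z)-Y(z')=\theta(vx^T+xv^T)+\Gamma_S, \tag{P.12}$$
where $\Gamma_S$ is nonrandom, is supported on $S\times S$, and has nuclear norm at most $C\theta s$. Note that $(A,vx^T+xv^T)=\langle Av,x\rangle$ for symmetric $A$.

**Proof of Theorem 2(a).** Fix a small $\delta$. Condition on $\mathcal E\in\Omega$ with $\theta\ge(1+\varepsilon)\theta_{\mathcal I}$, so that $L\asymp\log n$. The event $\mathcal X=\{X^TX\succeq(1-\delta)nI_k\}$ has probability tending to one. Consider a comparison (P.12) with $v\in\mathcal V$.

Regard $H$, $\Phi$ and $\mathcal G$ as functions of the path $(B_t)_{t\ge t_1}$. Then $T(z,z')$ is $(\Phi,\Gamma)$ evaluated at the shifted path $B_t+\Gamma/2$. Given $x$, the shifted path has density
$$\exp\big\{\tfrac12(H,\Gamma)-|\Gamma|^2/(8t_1)\big\}$$
relative to the original one. Since $|\Gamma|^2\le CLs=o(n)$, this density has second moment $e^{o(n)}$. By the Cauchy–Schwarz inequality, $\mathcal G$ remains overwhelming after the shift.

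On $\mathcal X$, one has $|\Gamma|^2\ge(1-2\delta)n\theta^2\|v\|_F^2$. Change the measure and use $\mathbf 1\{(\Phi,\Gamma)\le0\}\le e^{-(\Phi,\Gamma)/2}$ to obtain
$$\mathbb P\{T(z,z')\le0,\ \mathcal X\}\le e^{-cn}+e^{-(1-2\delta)L\|v\|_F^2/t_1}\,\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{(H-\Phi,\Gamma)/2}\big]. \tag{P.13}$$
In the last expectation, $x$ is independent of $H$, $\Phi$ and $\mathcal G$.

Put $y=\theta(H-\Phi)v/2$. On $\mathcal G$,
$$\tfrac12(H-\Phi,\Gamma)=\langle y,x\rangle+o(Ls),\qquad \|y\|_F^2\le CLs.$$
At most $Cn/(\delta^2\log n)$ rows of $y$ have norm above $\delta$. By the bound on $\|\cdot\|_{\rm sub}$ in (P.2), their total squared norm is at most $C\delta^2Ls$.

The logarithmic moment generating function of a row of $x$ at a point $\xi$ is always at most $C\|\xi\|^2$. It is at most $(1+C\delta)\|\xi\|^2/2$ when $\|\xi\|\le\delta$. Together with (P.5), this gives
$$\log\mathbb E_xe^{\langle y,x\rangle}\le\tfrac12\|y\|_F^2+C\delta Ls\le L\|v\|_F^2/t_1-LJ[v]+C\delta Ls,$$
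where $C$ does not depend on $\delta$. So (P.13) is at most $e^{-cn}+e^{-LJ[v]+C\delta Ls}$.

Each $v$ arises from at most $r^{2s}$ pairs $(\zeta,\zeta')$. Use $L\ge(1+\varepsilon)^2L_{\mathcal I}$ and (P.3), and take $\delta$ small. The sum of (P.13) over all comparisons is then at most
$$o(1)+\sum_{v\in\mathcal V}e^{-(1+\varepsilon)L_{\mathcal I}J[v]}.$$
This tends to zero by (5) and Lemma 4.

Thus, with high probability, $T(z,z')>0$ for every $z'\ne z$ within Hamming distance $n/\log^2n$ of $z$. By the proof of Proposition 1, $\phi\circ z$ is a candidate for some $\phi$ that preserves $Q$. The statistic $T$ is invariant under such $\phi$ and is antisymmetric. Hence Algorithm 2 returns $\phi\circ z$. ∎

**Proof of Theorem 2(b).** Let $t_0=(t_2+t_3)/2$, $h=t_0-t_2$ and $G=B_{t_0}-B_{t_2}$. Write $\mathbb E_G$ and $\mathbb P_G$ for integration over $G$ alone. Define
$$F=\psi_{t_0}(\mathcal E_{t_2}+G),\qquad A=\mathbb E_GF,\qquad \gamma_v=h^{-1}\mathbb E_G\langle Fv,Gv\rangle.$$
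Let $\mathcal H=\sigma(\mathcal E,B_t:t\le t_2)$, and take $K$ from Lemma 4.

*Step 1: an information inequality.* By (P.2) and the moment bound that follows it, $\mathbb E_G\|F\|^2\le Cn$ with high probability. The entries of $A$ are iterated conditional expectations of Gaussian variables of bounded variance. So $\|A\|_\infty\le\log n$ with high probability.

The Gaussian matrix $G/h-H$ is independent of $(\mathcal E,B_{t_0})$, and hence of $F$. For $s(v)\le K$, the variable $\langle Fv,(G/h-H)v\rangle$ therefore has $L^p$ norm $O(\sqrt n)$ for every fixed $p$. Its conditional expectation given $\mathcal H$ is $\gamma_v-\langle Av,Hv\rangle$.

Since $A$ is a function of $\mathcal E_{t_2}$, Lemma 2 applies with $u_t\equiv Av$. Combine it with (P.4), in which $\delta$ is arbitrary. With high probability, uniformly over $s(v)\le K$,
$$\gamma_v=\langle Av,\Phi v\rangle+o(n)\le\|Av\|_F\sqrt{nJ[v]}+o(n). \tag{P.14}$$
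In Steps 2 and 3, we condition on a realization of $\mathcal H$ for which these bounds and (P.3) hold and $\theta\le(1-\varepsilon)\theta_{\mathcal I}$.

*Step 2: expansion of the likelihood.* Consider a comparison (P.12) with $s\le K$. The log-likelihood ratio of $z'$ to $z$, based on $\widehat Y_{t_0}$, is
$$\ell_v=\log p_{t_0}(\mathcal E_{t_0}+\Gamma)-\log p_{t_0}(\mathcal E_{t_0}).$$
We claim that, outside a set of $x$ of probability $n^{-2}$,
$$\mathbb E_G\ell_v=-\theta\langle Av,X\rangle-\theta^2\gamma_v/2+o(1). \tag{P.15}$$

Integrate the score along a segment and shift $G$. This is permitted because the score of a Gaussian convolution grows at most linearly. We obtain
$$-\mathbb E_G\ell_v=(A,\Gamma)+\frac{\mathbb E_G[(F,\Gamma)(G,\Gamma)]}{2h}+\int_0^1\mathbb E_G[(F,\Gamma)\mathcal R_\lambda(\Gamma)]\,d\lambda,$$
where
$$\mathcal R_\lambda(\Gamma)=e^{\lambda(G,\Gamma)/h-\lambda^2|\Gamma|^2/(2h)}-1-\lambda(G,\Gamma)/h.$$
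The first term equals $\theta\langle Av,X\rangle+O(\theta\log n)$.

In the other two terms, $F$ may be replaced by its restriction $F_S$ to the entries with a row or column index in $S$. One has $\mathbb E_G|F_S|^2\le Cn$. By Bessel's inequality, the operator $\mathbb E_G[F_S\otimes G]$ has Hilbert–Schmidt norm $O(\sqrt n)$.

The second term is thus a polynomial of degree two in the independent rows of $x$, with mean $\theta^2\gamma_v/2+O(\theta^2\sqrt n)$ and variance $O(\theta^4n)$. By (F2) with $p=10$, it is within $n^{-1/5}$ of its mean outside probability $o(n^{-2})$.

Call the third term $\varrho(x)$. Suppose that $\{\varrho>n^{-1/5}\}$ has probability at least $n^{-3}$, and let $\eta$ be the distribution of $x$ conditioned on this event. For two copies $\Gamma,\Gamma'$,
$$\mathbb E_G[\mathcal R_\lambda(\Gamma)\mathcal R_\lambda(\Gamma')]=e^w-1-w,\qquad w=\lambda^2(\Gamma,\Gamma')/h.$$
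The Cauchy–Schwarz inequality gives
$$(\mathbb E_\eta\varrho)^2\le Cn\sup_{0\le\lambda\le1}\mathbb E_{\eta\otimes\eta}\big[(\Gamma,\Gamma')(e^w-1-w)\big].$$
Always $|(\Gamma,\Gamma')|\le C\log n$. For independent unconditioned copies, Hoeffding's inequality gives $|(\Gamma,\Gamma')|\le n^{-0.49}$ outside probability $e^{-n^c}$. The density of $\eta\otimes\eta$ is at most $n^6$. Hence $(\mathbb E_\eta\varrho)^2\le Cn^{-0.47}$, which contradicts $\mathbb E_\eta\varrho>n^{-1/5}$. The same argument applies to $-\varrho$, and (P.15) follows.

*Step 3: competing labelings.* The sum in (5) equals one at $\theta_{\mathcal I}$. Lemma 4 therefore implies
$$\sum_{v\text{ elementary}}e^{-L_{\mathcal I}J[v]/(1+\varepsilon)}>1.$$
Group the elementary patterns into $O(\log^2n)$ classes by rounding $J[v]$ and $\|Av\|_F/\sqrt n$ to multiples of $1/\log n$. Each support meets only $O(1)$ others. So some class contains $N$ patterns with disjoint supports such that
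$$J[v]=\alpha+o(1),\qquad \|Av\|_F=\varsigma+o(\sqrt n),\qquad \log N\ge\frac{L_{\mathcal I}\alpha}{1+\varepsilon}-o(\log n).$$
In particular, $N\ge n^c$. Since $L\le(1-\varepsilon)^2L_{\mathcal I}$, inequality (P.14) gives
$$\theta^2\gamma_v/2\le\theta\varsigma\sqrt{2L\alpha}+o(\log n)\le\theta\varsigma\sqrt{2(1-\varepsilon)\log N}+o(\log n).$$

Choose a pair $(\zeta,\zeta')$ for each of these patterns, and apply Lemma 1 to $-A$. Together with (P.15), it shows that, with high probability over $z$,
$$\max_{v\text{ active}}\mathbb E_G\ell_v\ge c\,\theta\varsigma\sqrt{\log n}-o(\log n).$$
By Hoeffding's inequality, all the active patterns also satisfy $\mathbb E_G\ell_v\ge-C\theta\varsigma\sqrt{\log n}-o(\log n)$, and there are $N^{1-o(1)}$ of them. Use the second estimate if $\theta\varsigma$ is below a small constant times $\sqrt{\log n}$, and the first otherwise. In either case,
$$\log\sum_{v\text{ active}}e^{\mathbb E_G\ell_v}\ge c\log n. \tag{P.16}$$

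*Step 4: failure of every estimator.* Let $\mathcal Z\ge1$ be the sum of the likelihood ratios to $z$, based on $\widehat Y_{t_0}$, of all labelings within Hamming distance $K$ of $z$. Each ratio has unconditional mean one, so $\mathbb E_G\mathcal Z\le n^{K+1}$ with high probability. By convexity, (P.16) gives $\mathbb E_G\log\mathcal Z\ge c\log n$. These two bounds imply that the event $\mathcal B=\{\mathcal Z\ge n^{c/2}\}$ satisfies
$$\mathbb P_G(\mathcal B)\ge c'. \tag{P.17}$$
Thus (P.17) holds on $\{\theta\le(1-\varepsilon)\theta_{\mathcal I}\}$, apart from a set of probability $o(1)$.

On $\mathcal B$, the true labeling has posterior probability at most $Cn^{-c/2}$ given $\widehat Y_{t_0}$. Let $\mathcal S$ be the event that $\hat z$ is perfect. Given $\widehat Y_{t_0}$, the estimator $\hat z$ is independent of $z$, and it has at most $r!$ relabelings. Therefore
$$\mathbb P(\mathcal S\cap\mathcal B)\le Cr!\,n^{-c/2}.$$

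Now condition on $z$, $\mathcal H$ and any randomization in $\hat z$. Then $\mathcal B$ depends on $B_{t_0}-B_{t_2}$, and $\mathcal S$ depends on $B_{t_3}-B_{t_2}$. Whenever (P.17) holds, (F1) gives
$$\mathbb P(\mathcal S\cap\mathcal B\mid\cdot)\ge[c'\,\mathbb P(\mathcal S\mid\cdot)]^C.$$
Taking expectations proves (b). ∎

**Proof of Theorem 3.** Let $\widetilde\psi_t$ be the scores of $\widetilde P$. Lemma 2 and (P.2) hold under $\widetilde P$ with these scores. Overwhelming events remain overwhelming under the distribution of $\mathcal E'$.

Write $\mathcal E_t=\mathcal E'+(B_t+\mathcal E-\mathcal E')$. Given $\mathcal E$, this shift of the path $(B_t)_{t\ge t_1}$ has a density with second moment $e^{o(n)}$. It changes $H$ by $o(\sqrt n)$ in norm. So Lemma 2 and (P.2) also hold under the true distribution, with $\widetilde\Psi_t=\widetilde\psi_t(\mathcal E_t)$ in place of $\Psi_t$.

Apply both versions of Lemma 2 to $u_t=(\widetilde\Psi_t-\Psi_t)v$ and subtract. For $\|v\|_F=1$, this gives
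$$\operatorname{Av}_{\mathcal I}\|(\widetilde\Psi_t-\Psi_t)v\|_F^2\approx0.$$
After shrinking $\Omega$ by a set of probability $o(1)$, (P.5) therefore holds for $\operatorname{Av}_{\mathcal I}\widetilde\Psi_t$ with the original $J$. The proof of Theorem 2(a) used the scores only through (P.2) and (P.5). ∎

**Proof of Proposition 2.** Fix a small $\eta>0$, and take $\mathcal I=[\eta,2\eta]$. In distribution, $\mathcal E=\mathcal E'+B_{3\eta}$, where $\mathcal E'$ is Gaussian with covariance $\Sigma-3\eta\,\mathrm{Id}$. Both errors have norm $O(\sqrt n)$ with high probability.

For either error and $t\in\mathcal I$, the matrix $\Psi_t$ is centered Gaussian with covariance between $(1-C\eta)\Sigma^{-1}$ and $(1+C\eta)\Sigma^{-1}$. Gaussian concentration gives $q(v)\approx\mathbb Eq(v)$ for $\|v\|_F=1$. By (P.4), with high probability, $J[v]=(1+O(\eta))J_0[v]$ uniformly on $\mathcal V$. Hence $\theta_{\mathcal I}=(1+O(\eta))\theta_0$.

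For sufficiency, apply Theorem 2(a), or Proposition 1(a) for large $\theta$, to $\mathcal E$. For necessity, apply Theorem 2(b) to $\mathcal E'$ with $t_3=3\eta$. ∎

**Proof of Proposition 3.** By invariance, $J=OJ_1O^T$ with $J_1$ nonrandom, and $\|J_1\|\le C$ by (P.3). Concentration on the sphere gives, with high probability and uniformly on $\mathcal V$,
$$J[v]=(n^{-1}\operatorname{tr}J_1+o(1))\|v\|_F^2.$$
In view of (5), it suffices to show that $n^{-1}\operatorname{tr}J_1\to\operatorname{Av}_{\mathcal I}\varphi$. Let $\operatorname{Ent}$ denote differential entropy. De Bruijn's identity states that $\frac{d}{dt}\operatorname{Ent}(\mathcal E_t)=\frac12\mathbb E|\Psi_t|^2$. Thus
$$n^{-1}\operatorname{tr}J_1=\frac{4\,[\operatorname{Ent}(\mathcal E_{t_2})-\operatorname{Ent}(\mathcal E_{t_1})]}{n^2(t_2-t_1)}. \tag{P.18}$$

Fix a large $C$. Let $\mathcal M_{t,\delta}$ consist of the symmetric matrices $M$ such that $\|M\|\le C\sqrt n$ and the spectral distribution of $M/\sqrt n$ is within quadratic Wasserstein distance $\delta$ of $\nu_t$. This set contains $\mathcal E_t$ with high probability. Any two of its elements are within Frobenius distance $2\delta n$ after conjugation.

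The density $p_t$ is invariant under conjugation, and $\|\psi_t(M)\|_F\le(\|M\|_F+C_0n)/t$. So $\log p_t$ varies by $O(\delta n^2)$ on $\mathcal M_{t,\delta}$. At any other $M$, it differs from those values by $O(n^2+\|M\|_F^2)$. It follows that
$$\operatorname{Ent}(\mathcal E_t)=\log\operatorname{vol}\mathcal M_{t,\delta}+O(\delta n^2)+o(n^2).$$
Substituting (F3) into (P.18) completes the proof. ∎

### D. Supplementary inequalities

**(F1) Reverse hypercontractivity** [23]. Let $B$ be a Brownian motion in a Euclidean space, and let $0<s<t$. For events $\mathcal A\in\sigma(B_u:u\le s)$ and $\mathcal A'\in\sigma(B_u:u\ge t)$,
$$\mathbb P(\mathcal A\cap\mathcal A')\ge[\mathbb P(\mathcal A)\,\mathbb P(\mathcal A')]^{1/p},\qquad p=1-\sqrt{s/t}.$$
Indeed, Borell's inequality gives $\mathbb E[f(B_s)g(B_t)]\ge(\mathbb Ef^p)^{1/p}(\mathbb Eg^p)^{1/p}$ for nonnegative $f,g$. Take $f=\mathbb P(\mathcal A\mid B_s)$ and $g=\mathbb P(\mathcal A'\mid B_t)$, and use the Markov property.

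**(F2) Hypercontractivity** [28, Chapter 10]. Let $f$ be a polynomial of degree at most two in i.i.d. vectors with a fixed, finitely supported distribution. For every $p\ge2$, one has $\|f-\mathbb Ef\|_{L^p}\le C_p\sqrt{\operatorname{Var}f}$.

**(F3) Free entropy** [29], [30]. Let $\chi(t)=\iint\log|x-y|\,d\nu_t(x)\,d\nu_t(y)$. Then $\chi'(t)=\varphi(t)/2$. Moreover, there are numbers $c_n$, not depending on $t$, such that
$$\lim_{\delta\to0}\limsup_{n\to\infty}\Big|n^{-2}\big(\log\operatorname{vol}\mathcal M_{t,\delta}-c_n\big)-\chi(t)/2\Big|=0.$$
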